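# On the Swap Algorithm for Maximum Coverage in the Streaming Model: A Short Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Getoor gave a one-pass algorithm for maximum coverage that keeps only $k$ sets between arrivals. They showed by a charging argument that, for nonnegative element weights, it covers at least $\frac14$ of the optimum weight. We prove the same theorem, for the same algorithm, by bounding a single sum of quantities that the algorithm itself computes. The proof needs no charging scheme and no lemmas, and it never tracks an evicted set. An example shows that $\frac14$ cannot be replaced by a larger constant valid for all $k$. The argument also applies to nonnegative monotone submodular objectives under a cardinality constraint, where it covers the $\frac14$-competitive algorithm of Buchbinder, Feldman and Schwartz as well.

## 1 Introduction

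Many selection tasks must be carried out on data that is too large to store. A monitoring service, for instance, sees blogs one at a time and must maintain a short list of them that covers as many topics as possible. Saha and Getoor [10] formalized such tasks as *maximum coverage* in the *set-streaming* model. Their algorithm swaps an arriving set into the solution when it brings in at least twice the weight that the swap would lose. Their main theorem [10, Theorem 2.1] says that this rule achieves an approximation factor of $\frac14$.

The original proof places two kinds of charge on the current solution and transfers each kind whenever a set is evicted. Buchbinder, Feldman and Schwartz [3] later gave an easier analysis for a different swap rule with the same factor. Theirs is the simplest earlier proof we know of a $\frac14$ guarantee with $k$ stored sets. It uses the collection of everything ever accepted as an intermediate between the output and the optimum.

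In this paper we compare the output with the optimum directly. We add up the weight that was uncovered on arrival, over all sets that are either accepted or optimal. This sum is at least the optimum. The accepted sets contribute at most twice the weight of the output, and so do the rejected ones.

**Contributions:**

1. We give a short, self-contained proof of the $\frac14$ guarantee of [10], for the unmodified algorithm, every $k$, every arrival order and all nonnegative weights (Section 2.4). An example shows that the constant is tight as $k\to\infty$ (Section 2.3).
2. We show that the same proof handles nonnegative monotone submodular objectives under a cardinality constraint, for a range of thresholds whose two ends are the rules of [10] and [3] (Section 3).

## 2 Maximum Coverage in the Set-Streaming Model

This section fixes the problem and the model, recalls the algorithm, and proves its guarantee.

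### 2.1 Background

**DEFINITION 1.** Maximum-$k$ Coverage (*MC-k*). *The input is a finite set $\mathcal E$ with weights $w:\mathcal E\to\mathbb R_{\ge0}$, subsets $S_1,\dots,S_m$ of $\mathcal E$, and an integer $k\ge1$. The task is to choose at most $k$ of the subsets so that their union has maximum weight. We denote this maximum by $OPT$.*

Here $w(X)=\sum_{e\in X}w(e)$. Nonnegativity is implicit in [10], whose analysis bounds the weight of a subset by the weight of the set containing it.

### 2.2 The Set-Streaming Model & Related Work

The sets arrive once each, in an arbitrary order, and a set that is not kept is lost. Several other algorithms are known in this setting. Ausiello et al. [1] use a different swap rule to improve on $\frac14$ for small and moderate $k$. Rawitz and Rosén [9] treat sets with costs under a budget. With more stored sets, the factor $\frac12-\varepsilon$ is achievable [2]. Our subject is the original algorithm, and we compare earlier proof techniques in Section 4.

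### 2.3 The Swap Algorithm

The algorithm has $k$ slots $T_1,\dots,T_k$, initially empty. Their union $C$ is the *cover*. When $S_t$ arrives, let

$$b_t=w(S_t\setminus C),\qquad R_j=T_j\setminus\Big(S_t\cup\bigcup_{i\ne j}T_i\Big),\qquad r_t=\min_j w(R_j).$$

Thus $b_t$ is the weight that $S_t$ would add, and $R_j$ consists of the elements that would be lost if $S_t$ replaced $T_j$.

**Algorithm 2.1** (Saha and Getoor [10]).

```
on the arrival of S_t:
    if t ≤ k
        then T_t ← S_t                                (accept)
    else if b_t ≥ 2 r_t
        then T_j ← S_t, for a j with w(R_j) = r_t     (accept)
    else discard S_t                                  (reject)
```

This is Algorithm 2.1 of [10], without the counters that implement it. The test $b_t\ge2r_t$ is the one in its pseudocode; one sentence of the accompanying text misplaces the factor 2.

The first $k$ steps need no separate analysis. An empty slot has $R_j=\emptyset$, so filling it is a swap with $r_t=0$, and it passes the test.

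**Limit of the Swap Rule.** The following example, which the proof does not use, shows that $\frac14$ is the right target. It follows the doubling pattern that Dütting et al. [7, Appendix B] use for the algorithm of [4].

Let $k\ge2$, $L=\lceil\log_2k\rceil$ and $0<\varepsilon<1$. In round $i=0,\dots,L-1$, present $k$ disjoint pairs $\{x,y\}$ of fresh elements with $w(x)=(1-\varepsilon)2^i$ and $w(y)=\varepsilon2^i$. Then present the set $H_i$ of the $k$ elements $x$ of that round. After the last round, present $k-L$ fresh singletons of weight $(1-\varepsilon)2^L$.

Each pair of round $i\ge1$ has $b_t=2^i=2r_t$ and evicts a pair of the previous round. Each $H_i$ has $b_t=0<r_t$ and is rejected. Each singleton has $b_t<2^L=2r_t$ and is rejected. The output therefore has weight $W=k2^{L-1}$, while the $k$ rejected sets cover

$$(1-\varepsilon)\big(k(2^L-1)+(k-L)2^L\big)\ \ge\ (1-\varepsilon)\Big(4-\frac{2(L+1)}k\Big)W.$$

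The factor on the right tends to 4 as $k\to\infty$ and $\varepsilon\to0$.

### 2.4 Analysis of the Swap Algorithm

**THEOREM 2.1** ([10]). *For every $k\ge1$, all nonnegative weights and every stream, the final cover of Algorithm 2.1 has weight $W\ge\frac14OPT$.*

*Proof:* Fix an optimal solution, and call a set *relevant* if it is accepted or belongs to this solution. For each element covered by the optimum, consider the first relevant set $S_t$ that contains it. The element is uncovered when $S_t$ arrives, since the cover is a union of earlier accepted sets. It is therefore counted in $b_t$, and

$$OPT\ \le\sum_{S_t\text{ relevant}}b_t.\tag{2.1}$$

An accepted set raises the weight of the cover by $b_t-r_t\ge b_t/2$. So this weight climbs from $0$ to $W$ without ever decreasing, and the accepted sets contribute at most $2W$ to (2.1).

A rejected set has $b_t\le2r_t\le2W/k$, because $R_1,\dots,R_k$ are disjoint subsets of the current cover. At most $k$ rejected sets are relevant, so they also contribute at most $2W$. Hence $OPT\le4W$. ∎

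The proof allows ties to be broken arbitrarily, both in the choice of $j$ and in the case $b_t=2r_t$. Applied to a prefix of the stream, it gives the guarantee at every moment.

## 3 Submodular Objectives

The analysis in [3] applies to objectives more general than coverage. We show here that the argument above is just as short in that generality.

Let $f$ be a nonnegative monotone submodular function on distinct items $u_1,\dots,u_m$, which arrive in this order. Write $f(u\mid X)=f(X+u)-f(X)$. Monotonicity says that this quantity is nonnegative, and submodularity says that it does not increase as $X$ grows. Let $OPT$ be the largest value of a set of at most $k$ items.

The algorithm holds a set $T$, initially empty. When $u_t$ arrives, put $b_t=f(u_t\mid T)$. The first $k$ items are accepted, and for them we put $r_t=0$. For $t>k$, write $T=\{v_1,\dots,v_k\}$ and put

$$r_t=\min_j f(v_j\mid T+u_t-v_j).$$

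Accepting $u_t$, in exchange for a minimizing $v_j$ if $t>k$, changes $f(T)$ by $g_t=b_t-r_t$. For $t>k$, submodularity gives

$$k\,r_t\le\sum_{j=1}^k f(v_j\mid\{v_1,\dots,v_{j-1}\})\le f(T).$$

A *threshold rule* chooses any $\theta_t$ with $r_t\le\theta_t\le f(T)/k$ and makes the exchange exactly when $g_t\ge\theta_t$. For coverage, the choice $\theta_t=r_t$ is Algorithm 2.1. The choice $\theta_t=f(T)/k$ is Algorithm 3 of [3] with its parameter $c$ equal to 1.

**THEOREM 3.1.** *For nonnegative monotone submodular $f$, every threshold rule ends with a set of value $W\ge\frac14OPT$.*

*Proof:* Let $I$ consist of the accepted items and the items of a fixed optimal solution. When $u_t$ arrives, $T$ is contained in $I_t=I\cap\{u_1,\dots,u_{t-1}\}$. Hence

$$OPT\le f(I)=f(\emptyset)+\sum_{u_t\in I}f(u_t\mid I_t)\le f(\emptyset)+\sum_{u_t\in I}b_t.$$

An accepted item has $g_t\ge r_t\ge0$, so $f(T)$ never decreases and $b_t=g_t+r_t\le2g_t$. These items contribute at most $2(W-f(\emptyset))$ to the sum. Each of the at most $k$ rejected items of $I$ has $b_t=g_t+r_t\le2\theta_t\le2W/k$. Thus $OPT\le4W-f(\emptyset)\le4W$. ∎

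## 4 Related Work on Swap Analyses

The two local estimates in Section 2.4 are due to Saha and Getoor. They average over the disjoint sets $R_j$ in [10, Lemma 2.1], and they sum the gains of the swaps to obtain [10, Lemma 2.3]. What changes here is the way the estimates are combined. Inequality (2.1) counts each element once, at an arrival, so the later fate of that element does not matter. This removes both kinds of charge and both transfer rules.

The closest earlier proof is that of Buchbinder, Feldman and Schwartz [3, Section 4.1]. It introduces the set $A$ of all items ever accepted and proceeds in three steps:

- Lemma 4.1 bounds the gain of the best swap in terms of a marginal value with respect to $A$.
- Lemma 4.2 shows inductively that the current solution retains a fixed fraction of $f(A)$, using a convex combination of two lower bounds on the gain.
- Corollary 4.3 deduces the competitive ratio.

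Our proof keeps their distinction between accepted items and rejected optimal items, but places both in one sum. It therefore needs neither the invariant on $f(A)$ nor marginal values with respect to $A$. Theorem 3.1 recovers their factor $\frac14$ for their own algorithm.

Bounding the optimum by marginal values at arrival is a standard idea in this area. Chakrabarti and Kale [4] use such values as stored weights to obtain $\frac14$ under a matroid constraint. Chekuri, Gupta and Quanrud [6] extend that result, again through the set of all accepted items. Related telescoping sums appear in Chan et al. [5, Lemma 2.1] and Dütting et al. [7, Claim 5.4]. The algorithms of [5], [7, Section 4] and Kuhnle [8] measure marginal values against a set that can have more than $k$ items, so their guarantees do not give Theorem 2.1.

## 5 Conclusion

We have derived the $\frac14$ guarantee for the swap algorithm, with nonnegative weights, from one sum split into two parts. The same split handles the threshold rules of Section 3 for nonnegative monotone submodular objectives. The example in Section 2.3 shows that the constant is asymptotically exact for Algorithm 2.1. We have not determined the exact worst-case ratio of that algorithm for each fixed $k$.
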